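\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}{Corollary}[Theorem]
\newtheorem{Assumption}{Assumption}

\newcommand{\T}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Stabilizing Average State Observers without a Rank Condition:\\
A Sharp Sensor-Independent Gain Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the one-parameter average state observer of Niazi, Cheng,
Canudas-de-Wit and Scherpen for clustered network systems. That observer is known
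to be stable at large gains under diagonal dominance, connectivity, and rank
conditions that require at least as many sensors as clusters. We show that no
condition on the sensors is needed. If the aggregated state matrix of the
unmeasured nodes has a negative definite symmetric part, then the observer is
stable for every sensor configuration once the gain exceeds
$\gamma^2/(4\cos^2\beta)$. Here $\gamma$ measures the failure of lumpability and
$\beta$ is the sector angle of the aggregated matrix. Apart from the semidefinite
boundary case, the hypothesis is necessary for stabilizability with every sensor
configuration. The threshold is the best possible function of $\gamma$ and
$\beta$, and it is exact for each undirected, diagonally dominant network that
meets the hypothesis. We also show that, when the gain multiplies a suitable
gramian instead, the threshold $1/2$ suffices whenever any stabilizing design
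matrix exists.
\end{abstract}

\section{Introduction}

In a large traffic, thermal or distribution network, a handful of sensors can
seldom recover the state of every node. A more modest goal is to divide the
unmeasured nodes into clusters and to track the mean of each cluster, using an
observer with one state per cluster. The number $k$ of clusters then sets the
resolution of the monitoring, whereas the number $m$ of sensors is set by the
available hardware. One would like to choose the first independently of the
second.

\subsection{Literature review}

Cluster means are linear functionals of the state. Darouach \cite{darouach}
characterized when $k$ functionals admit an asymptotically exact observer of
order $k$, and Montanari et al.\ \cite{montanari} developed graph-based designs
for networks in which the order is allowed to grow. For cluster means, exact
estimation by an observer of order $k$ is governed by the average observability
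and average detectability conditions of \cite{niazi2020}. These conditions are
restrictive, which has motivated approximate observers obtained through model
reduction \cite{sadamoto,shakib}.

The work closest to ours is that of Niazi, Cheng, Canudas-de-Wit and Scherpen
\cite{source}, who optimize the clustering and the observer together. To avoid
solving a large linear matrix inequality for each clustering, they restrict the
design matrix to a family with one scalar gain $\phi$. Their main theorem
\cite[Theorem~3]{source} says that this observer is stable for all sufficiently
large $\phi$ under the following hypotheses, written in the notation of
Section~\ref{sec:prob}:
\begin{enumerate}[(a)]
\item $\rank(A_{12})=m$;
\item the unmeasured nodes induce a weakly connected graph, and
$-(A_{22}+A_{22}^\T)$ has a nonnegative diagonal and is diagonally dominant,
strictly in at least one row;
\item $\rank(A_{12}Q)=k$.
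\end{enumerate}
Hypothesis (c) forces $k\leq m$ and forces every cluster to have an edge to a
measured node. Both restrictions are built into the modified clustering algorithm
of \cite{source}. The proof uses (c) to make the coefficient of $\phi$ a Hurwitz
matrix, by S-stability \cite{arrow,ostrowski}. It yields a threshold that depends
on the sensors. Without (c) that coefficient is singular and the argument does
not apply. We know of no later work that removes (c) for this observer.

\subsection{Our contribution}

We remove (a) and (c), and we weaken (b) to the condition
$Q^\T(A_{22}+A_{22}^\T)Q<0$ on a $k\times k$ matrix. Under this condition,
Theorem~\ref{thm:main} gives an explicit threshold, a decay rate and an
$\mathcal H_\infty$ error bound. None of them depends on the number or the
connections of the sensors. If $A_{22}+A_{22}^\T<0$, and in particular under (b),
one gain works for all clusterings and all sensor configurations at once.

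We then show that this is essentially the end of the matter for a guarantee that
holds for all sensor configurations. If $Q^\T(A_{22}+A_{22}^\T)Q$ has a positive
eigenvalue, a single sensor can destroy stabilizability
(Theorem~\ref{thm:necessary}). Our threshold is exact for every undirected network
satisfying (b) and every clustering. For directed networks it is the best
possible function of the two quantities that it involves
(Theorem~\ref{thm:sharp}).

For networks that fail the condition, we keep the structure of the design matrix
in \cite{source} but change the matrix that $\phi$ multiplies. The resulting
family is stabilizable whenever any design matrix is stabilizing
(Theorem~\ref{thm:gramian}). This covers every clustering of a flow network whose
block $A_{22}$ is Hurwitz.

The proof of Theorem~\ref{thm:main} combines an elementary inequality from the
geometry of two subspaces \cite{halmos} with a numerical range argument of the
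kind used in the theory of matrix phases \cite{wang}. Theorem~\ref{thm:gramian}
adapts Kleinman's iteration \cite{kleinman} and the classical gain margin argument
\cite{safonov}. What we add there is that these constructions stay within the
structure proposed in \cite{source}.

\subsection{Organization of the paper}

Section~\ref{sec:prob} recalls the model and the observer.
Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:sharp} treats
its sharpness. The modified design appears in Section~\ref{sec:modified}, followed
by examples in Section~\ref{sec:examples} and conclusions in
Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^*$ for the conjugate
transpose, and $X^\dagger$ for the Moore--Penrose inverse. Inequalities between
symmetric matrices refer to definiteness. The words \emph{nonnegative} and
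\emph{positive}, applied to vectors and matrices, refer to their entries.

\subsection{Clustered network system}

As in \cite{source}, the states $x_1\in\R^m$ of the measured nodes and
$x_2\in\R^n$ of the unmeasured nodes $\nu_1,\dots,\nu_n$ obey
\[
\begin{bmatrix}\dot x_1\\ \dot x_2\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u,\qquad y=x_1 .
\]
The state matrix is Metzler, that is, its off-diagonal entries are nonnegative.
We do not restrict the signs of its diagonal entries. A \emph{sensor
configuration} is a nonnegative matrix $A_{12}\in\R^{m\times n}$, with any
$m\geq1$. When a statement ranges over sensor configurations, $A_{22}$ is held
fixed.

The unmeasured nodes are partitioned into nonempty clusters
$\mathcal C_1,\dots,\mathcal C_k$. The characteristic matrix
$Q\in\{0,1\}^{n\times k}$ has $Q_{il}=1$ exactly when $\nu_i\in\mathcal C_l$. Put
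\[
D=Q^\T Q,\qquad Q^+=D^{-1}Q^\T,\qquad E_{22}=Q^+A_{22}Q,\qquad F_2=Q^+A_{22}.
\]
The cluster means form the vector $z_a=Q^+x_2$, and the deviations from them form
the vector $\sigma=(I-QQ^+)x_2$.

\subsection{Average state observer}

For a design matrix $L\in\R^{k\times m}$, let
\[
R_L=F_2-LA_{12},\qquad M_L=R_LQ .
\]
The observer of \cite{niazi2020,source} is
\[
\dot w=M_Lw+(Q^+A_{21}-LA_{11}+M_LL)y+(Q^+B_2-LB_1)u,\qquad \hat z_a=w+Ly .
\]
Its error $\zeta=z_a-\hat z_a$ satisfies $\dot\zeta=M_L\zeta+R_L\sigma$, with
transfer matrix $T_L(s)=(sI-M_L)^{-1}R_L$. We call $L$ \emph{stabilizing} if $M_L$
is Hurwitz. In that case $\|T_L\|_{\mathcal H_2}^2=\trace(W_L)$, where the gramian
$W_L$ solves
\begin{equation}\label{eq:gramian}
M_LW_L+W_LM_L^\T+R_LR_L^\T=0 .
\end{equation}

The structural relaxation of \cite{source} takes
\begin{equation}\label{eq:L}
L=(F_2-VQ^+)A_{12}^\dagger,\qquad V\in\R^{k\times k}.
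\end{equation}
Let $\Pi=A_{12}^\dagger A_{12}$, the orthogonal projector onto the row space of
$A_{12}$. Then \eqref{eq:L} gives
\begin{equation}\label{eq:R}
R_L=F_2(I-\Pi)+VQ^+\Pi .
\end{equation}
The one-parameter observer is obtained with $V=\phi E_{22}$. We denote its
matrices by $R_\phi$, $M_\phi$ and $T_\phi$.

\subsection{Problem statement}

For given $A_{22}$, $A_{12}$ and $Q$, the observer is \emph{stabilizable} if there
is a number $\psi$ such that $M_\phi$ is Hurwitz for every $\phi>\psi$. We ask for
which pairs $(A_{22},Q)$ this holds with every sensor configuration, and how small
a common threshold $\psi$ can be.

As in \cite{source}, the question concerns this particular family, whose purpose
is to attenuate $\sigma$ with a single tuning parameter. The choice $L=0$ is
stabilizing whenever $E_{22}$ is Hurwitz, but it does not in general belong to
the family.

\section{Stabilizability for Arbitrary Sensor Configurations}\label{sec:main}

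\subsection{Lumpability defect and sector angle}

Our only hypothesis is the following.

\begin{Assumption}\label{ass}
The matrix $Q^\T(A_{22}+A_{22}^\T)Q$ is negative definite.
\end{Assumption}

Hypothesis (b) implies $A_{22}+A_{22}^\T<0$ \cite[Appendix~B]{source}, and hence
it implies Assumption~\ref{ass} for every clustering.

The matrix $U=QD^{-1/2}$ has orthonormal columns, and $UU^\T=QQ^+$. Define
\[
\hat A=U^\T A_{22}U,\qquad H=-\tfrac12(\hat A+\hat A^\T),\qquad
S=\tfrac12(\hat A-\hat A^\T).
\]
Assumption~\ref{ass} says that $H>0$. Then $\hat A$ is invertible, and we can set
\begin{equation}\label{eq:params}
\begin{gathered}
\Gamma=\hat A^{-1}U^\T A_{22}(I-UU^\T),\qquad \gamma=\|\Gamma\|,\\
\beta=\arctan\|H^{-1/2}SH^{-1/2}\|,\qquad \alpha=\lambda_{\min}(H).
\end{gathered}
\end{equation}
We have $\gamma=0$ exactly when $Q^+A_{22}=E_{22}Q^+$, that is, when $A_{22}$ is
lumpable with respect to the clustering. Thus $\gamma$ is a relative distance from
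lumpability; a related distance is used as a clustering criterion in
\cite{niazi2019}. The angle $\beta\in[0,\pi/2)$ is the half-angle of the smallest
sector about the positive real axis that contains the numerical range of
$-\hat A$. It vanishes for undirected networks, by which we mean that $A_{22}$ is
symmetric.

\subsection{An explicit gain threshold}

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put
\begin{equation}\label{eq:psi}
\psi=\frac{\gamma^2}{4\cos^2\beta}.
\end{equation}
Then $M_\phi$ is Hurwitz for every sensor configuration and every $\phi>\psi$.
More precisely, each eigenvalue $\lambda$ of $M_\phi$ satisfies
\begin{equation}\label{eq:rate}
\re\lambda\leq-\alpha\min\{1,\phi\}\Bigl(1-\sqrt{\psi/\phi}\Bigr),
\end{equation}
and the gain from the deviation $\sigma$ to the error $Q\zeta$ satisfies
\begin{equation}\label{eq:hinf}
\|QT_\phi(I-QQ^+)\|_{\mathcal H_\infty}
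\leq\frac{2\gamma\max\{\phi^{1/2},\phi^{-1/2}\}+|\phi-1|}{2\sqrt\phi\cos\beta-\gamma}.
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The idea is as follows. Suppose that a
fraction $s$ of the energy of an error direction lies in the row space of
$A_{12}$. The observer then damps this direction with weight $1-s+\phi s$, while
the destabilizing term has size at most $\gamma\sqrt{s(1-s)}$. The ratio of the
second quantity to the first is at most $\gamma/(2\sqrt\phi)$ for all
$s\in[0,1]$. Directions with $s=0$, which the rank condition (c) excludes,
therefore cause no difficulty.

The threshold is inexpensive to evaluate. Since
$\hat A^{-1}U^\T A_{22}=U^\T+\Gamma$ and $\Gamma U=0$,
\[
1+\gamma^2=\lambda_{\max}\bigl(\hat A^{-1}U^\T A_{22}A_{22}^\T U\hat A^{-\T}\bigr).
\]
Hence all the eigenvalue problems involved have size $k$.

\subsection{One gain for all clusterings}

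A clustering algorithm changes $Q$ while $\phi$ is fixed, so it is useful to have
a threshold that is also independent of $Q$.

\begin{Corollary}\label{cor:uniform}
Suppose that $A_{22}+A_{22}^\T<0$, and let
$\kappa=\|A_{22}\|/\lambda_{\min}\bigl(-\tfrac12(A_{22}+A_{22}^\T)\bigr)$. Then
$M_\phi$ is Hurwitz for every clustering, with any $k\leq n$, and for every sensor
configuration, provided that $\phi>(\kappa^2-1)/4$. If $A_{22}$ is symmetric, it
suffices that $\phi>(\kappa-1)^2/(16\kappa)$.
\end{Corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For such a gain, a greedy clustering search may move any node to any cluster, as
long as no cluster becomes empty, and the cost remains finite at every step.
Neither $k\leq m$ nor an edge from each cluster to a measured node has to be
imposed.

\section{Necessity of the Assumption and Sharpness of the Threshold}\label{sec:sharp}

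\subsection{Necessity of the assumption}

\begin{Theorem}\label{thm:necessary}
If $Q^\T(A_{22}+A_{22}^\T)Q$ has a positive eigenvalue, then there is a sensor
configuration with $m=1$ for which $M_\phi$ has an eigenvalue with positive real
part for all sufficiently large $\phi$.
\end{Theorem}
\begin{proof}
The matrix $\hat A+\hat A^\T$ is symmetric and Metzler, and its largest eigenvalue
is positive. By the Perron--Frobenius theorem, this eigenvalue has a nonnegative
unit eigenvector $e$. Take $A_{12}=(Ue)^\T$, so that $\Pi=Uee^\T U^\T$. By
\eqref{eq:R},
\[
D^{1/2}M_\phi D^{-1/2}=\hat A\bigl(I+(\phi-1)ee^\T\bigr).
\]
The trace of this matrix is $\trace(\hat A)+(\phi-1)e^\T\hat Ae$, which tends to
$+\infty$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:necessary} leave out only the case in which
$H$ is positive semidefinite and singular. Both outcomes occur there. Indeed, for
$Q=I_2$ and $\phi>0$ we have $M_\phi=A_{22}P$ with $P=I+(\phi-1)\Pi>0$. If
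$A_{22}=\left[\begin{smallmatrix}-1&2\\0&-1\end{smallmatrix}\right]$, then
$M_\phi$ has positive determinant and trace $-\trace(HP)<0$, so it is always
Hurwitz. If $A_{22}=\left[\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right]$,
which has the same $H$, then $M_\phi$ is always singular. Asking for an
arbitrarily small margin removes the boundary case.

\begin{Corollary}
Assumption~\ref{ass} holds if and only if, for some $\varepsilon>0$, the observer
of the system with $A_{22}$ replaced by $A_{22}+\varepsilon I$ is stabilizable for
every sensor configuration.
\end{Corollary}
\begin{proof}
The replacement turns $H$ into $H-\varepsilon I$. If $H>0$, apply
Theorem~\ref{thm:main} with $\varepsilon<\alpha$. Conversely,
Theorem~\ref{thm:necessary} gives $H-\varepsilon I\geq0$.
\end{proof}

\subsection{Sharpness of the threshold}

A lower bound requires a destabilizing matrix $A_{12}$ with nonnegative entries.
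The following observation will provide the signs. We write $\one_J$ for the
indicator vector of an index set $J$.

\begin{Lemma}\label{lem:sign}
Suppose that $A_{22}$ has nonpositive column sums, and let $v\neq0$ be a
nonnegative vector with support $J$. Then either $\one_J^\T A_{22}v<0$, or all the
column sums of the principal submatrix of $A_{22}$ indexed by $J$ are zero.
\end{Lemma}
\begin{proof}
For $j\in J$, let $c_j=\sum_{i\in J}[A_{22}]_{ij}$. The entries of column $j$ that
this sum omits are off-diagonal, hence nonnegative, so $c_j\leq0$. Now
$\one_J^\T A_{22}v=\sum_{j\in J}c_jv_j$, and $v_j>0$ on $J$.
\end{proof}

\begin{Theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item Let Assumption~\ref{ass} hold, and suppose that $A_{22}$ has nonpositive
column sums. For each $\phi$ with $0<\phi\leq\gamma^2/4$, there is a sensor
configuration with $m=2$ for which $M_\phi$ is singular. There is also such a
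configuration with $m=n-1$ that satisfies hypotheses (a) and (c).
\item Let $\gamma>0$ and $\beta\in(0,\pi/2)$. There are a matrix $A_{22}$
satisfying hypothesis (b) and a clustering, with these values in
\eqref{eq:params}, that have the following property. For each $\phi$ with
$0<\phi\leq\gamma^2/(4\cos^2\beta)$, there is a sensor configuration with $m=3$
for which $M_\phi$ is not Hurwitz.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:sharp}. For each network covered by (i), the
least threshold that serves all sensor configurations lies between $\gamma^2/4$
and $\gamma^2/(4\cos^2\beta)$. Part (ii) shows that the upper value is attained.
When $\beta=0$, the two values coincide.

\begin{Corollary}\label{cor:exact}
Let Assumption~\ref{ass} hold, and suppose that $A_{22}$ has nonpositive column
sums and that $Q^\T A_{22}Q$ is symmetric. Then $M_\phi$ is Hurwitz for every
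sensor configuration if and only if $\phi>\gamma^2/4$. This applies to every
clustering of every undirected network that satisfies hypothesis (b).
\end{Corollary}
\begin{proof}
For $\phi>0$, combine Theorem~\ref{thm:main} and Theorem~\ref{thm:sharp}(i). For
$\phi\leq0$, the choice $A_{12}=I_n$ gives $M_\phi=\phi E_{22}$, whose trace is
nonnegative. Finally, a symmetric $A_{22}$ satisfying (b) is negative definite and
has nonpositive column sums.
\end{proof}

\section{Modified Design beyond Assumption~\ref{ass}}\label{sec:modified}

Assumption~\ref{ass} is not used in this section. We show that the obstruction in
Theorem~\ref{thm:necessary} comes from the choice $V=\phi E_{22}$, and that the
structure \eqref{eq:L} itself costs nothing.

\subsection{Losslessness of the structural relaxation}

\begin{Lemma}\label{lem:lossless}
For every design matrix $L$, there is a design matrix $L'$ of the form
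\eqref{eq:L} such that $M_{L'}=M_L$ and $R_{L'}R_{L'}^\T\leq R_LR_L^\T$.
\end{Lemma}
\begin{proof}
Let $\Pi_1$ be the orthogonal projector onto the range of $\Pi Q$. Its rows lie in
the row space of $Q^+\Pi$, so $R_L\Pi_1=VQ^+\Pi$ for some $V$. Define $L'$ by
\eqref{eq:L} with this $V$. Since $R_L(I-\Pi)=F_2(I-\Pi)$, equation \eqref{eq:R}
gives $R_{L'}=R_L(I-\Pi+\Pi_1)$. The last factor is an orthogonal projector, which
proves the inequality. It fixes the columns of $Q$, because
$\Pi_1Q=\Pi_1\Pi Q=\Pi Q$. Hence $M_{L'}=M_L$.
\end{proof}

If $L$ is stabilizing, it follows that
$T_{L'}(\ii\omega)T_{L'}(\ii\omega)^*\leq T_L(\ii\omega)T_L(\ii\omega)^*$ for all
real $\omega$. Thus, with $V$ free, \eqref{eq:L} changes neither the infimum of the
$\mathcal H_2$ cost nor that of the $\mathcal H_\infty$ cost.

\subsection{A gramian in place of the aggregated matrix}

\begin{Theorem}\label{thm:gramian}
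Fix $A_{22}$, $A_{12}$ and $Q$, and let $L_0$ be any stabilizing design matrix.
\begin{enumerate}[(i)]
\item The design matrix \eqref{eq:L} with $V=-\phi W_{L_0}D$ is stabilizing for
every $\phi>1/2$.
\item For $j\geq0$, let $L_{j+1}$ be given by \eqref{eq:L} with $V=-W_{L_j}D$.
Then $\|T_{L_j}\|_{\mathcal H_2}$ is nonincreasing and converges to the infimum of
$\|T_L\|_{\mathcal H_2}$ over all stabilizing $L\in\R^{k\times m}$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:gramian}. A stabilizing $L_0$ exists exactly when
the pair $(E_{22},A_{12}Q)$ is detectable, so the hypothesis cannot be weakened.
Once $F_2(I-\Pi)Q$, $F_2(I-\Pi)F_2^\T$ and $Q^\T\Pi Q$ have been formed, each step
in (ii) amounts to one $k\times k$ Lyapunov equation. For flow and consensus
networks with $A_{22}$ Hurwitz, one can start from $L_0=0$.

\begin{Corollary}\label{cor:flow}
Suppose that $A_{22}$ is Hurwitz and has nonpositive column sums or nonpositive row
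sums. For any clustering, the equation $E_{22}W+WE_{22}^\T+F_2F_2^\T=0$ has a
unique solution $W$. The design matrix \eqref{eq:L} with $V=-\phi WD$ is
stabilizing for every sensor configuration and every $\phi>1/2$.
\end{Corollary}
\begin{proof}
By Theorem~\ref{thm:gramian}(i) with $L_0=0$, it suffices to show that the Metzler
matrix $E_{22}$ is Hurwitz. Assume first that the column sums are nonpositive. If
$E_{22}$ is not Hurwitz, the Perron--Frobenius theorem gives a nonnegative
$e\neq0$ and a number $\lambda\geq0$ with $E_{22}e=\lambda e$. The support $J$ of
$v=Qe$ is a union of clusters, and $Q^\T A_{22}v=\lambda Q^\T v$. Hence
$\one_J^\T A_{22}v\geq0$. By Lemma~\ref{lem:sign}, $A_{22}$ has a singular
principal submatrix. This is impossible, since every principal submatrix of a
Hurwitz Metzler matrix is Hurwitz \cite[Chapter~6]{berman}.

If the row sums are nonpositive, apply this argument to $A_{22}^\T$. The transpose
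of $Q^+A_{22}^\T Q$ is $DE_{22}D^{-1}$, so $E_{22}$ is again Hurwitz.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{More clusters than sensors}

Consider flow along a directed path that ends at a single measured node, with
\[
A_{22}=\begin{bmatrix}-a&0&0\\a&-1&0\\0&1&-1\end{bmatrix},\qquad
A_{12}=\begin{bmatrix}0&0&1\end{bmatrix},\qquad a>3,
\]
and clusters $\{\nu_1,\nu_2\}$ and $\{\nu_3\}$. Hypothesis (c) fails because $k>m$,
and hypothesis (b) fails because $A_{22}+A_{22}^\T$ is indefinite. On the other
hand,
\[
\hat A=\begin{bmatrix}-1/2&0\\1/\sqrt2&-1\end{bmatrix},\qquad
\Gamma=\frac1{\sqrt2}\begin{bmatrix}-1&1&0\\0&0&0\end{bmatrix}.
\]
So Assumption~\ref{ass} holds, with $\gamma=1$ and $\beta=\pi/6$. Every
$\phi>1/3$ gives a stable observer, for this sensor configuration and for any
other.

\subsection{The clustering constraint and the generic rank}

The modified algorithm of \cite{source} replaces (c) by the requirements that
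$k\leq m$ and that each cluster have an edge to a measured node. According to
\cite[Theorem~4]{source}, these requirements and (a) imply (c) for generic weights.
This implication can fail. Take
\[
A_{12}=\begin{bmatrix}1&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix}
\]
and the clusters $\{\nu_1\}$, $\{\nu_2\}$ and $\{\nu_3,\nu_4\}$. All the
requirements hold, but the first two columns of $A_{12}Q$ are proportional for
every choice of the nonzero weights. The generic stabilizability deduced from that
theorem in \cite[Corollary~4.1]{source} is nevertheless true. By
Theorem~\ref{thm:main}, it holds for all weights that satisfy (b).

\subsection{A flow network that needs the modified design}

Let $Q=I_2$, $A_{12}=\begin{bmatrix}1&2\end{bmatrix}$ and
$A_{22}=\left[\begin{smallmatrix}-11&0\\10&-2\end{smallmatrix}\right]$. These
matrices describe a network that conserves flow. Here
\[
\det(M_\phi)=22\phi,\qquad \trace(M_\phi)=-13+(\phi-1)/5 ,
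\]
so $M_\phi$ is Hurwitz only for $0<\phi<66$, and the observer is not stabilizable.
The design of Corollary~\ref{cor:flow} is stable for every $\phi>1/2$.

\section{Concluding Remarks}\label{sec:conclusion}

Under Assumption~\ref{ass}, the stability of the one-parameter average state
observer places no restriction on the sensors, and the gain that it requires is
controlled by the lumpability defect and the sector angle. For undirected networks
satisfying (b), we have determined the exact set of gains that work for all sensor
configurations. Outside Assumption~\ref{ass}, a gramian can take the place of the
aggregated matrix whenever a stabilizing design exists.

Our thresholds concern the worst sensor configuration, and a particular
configuration may allow smaller gains. We have not determined the exact threshold
of each individual directed network, nor classified the boundary case in which $H$
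is singular. The choice of a clustering that minimizes the estimation error also
remains a separate combinatorial problem.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}}\label{app:main}

Let Assumption~\ref{ass} hold and let $\phi>0$. Put $\hat R=D^{1/2}R_\phi$ and
$\hat M=\hat RU=D^{1/2}M_\phi D^{-1/2}$. We have $D^{1/2}Q^+=U^\T$,
$D^{1/2}E_{22}Q^+=\hat AU^\T$ and $U^\T A_{22}=\hat A(U^\T+\Gamma)$. Therefore
\eqref{eq:R} becomes
\begin{equation}\label{eq:Rhat}
\hat R=U^\T A_{22}(I-\Pi)+\phi\hat AU^\T\Pi
=\hat A\bigl[U^\T+\Gamma(I-\Pi)+(\phi-1)U^\T\Pi\bigr].
\end{equation}

To a unit vector $e\in\C^k$ we associate
\[
x=\hat A^{-\T}e,\qquad \xi=-e^*\hat A^{-1}e,\qquad
c=\frac{\re\xi}{|\xi|},\qquad g=\|\Gamma^\T e\|.
\]
Since $\xi=-x^*e=-x^*\hat A^\T x=x^*Hx+x^*Sx$, and $x^*Sx$ is purely imaginary,
\[
\re\xi=x^*Hx\geq\alpha\|x\|^2>0,\qquad |\xi|\leq\|x\|,\qquad
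|\im\xi|\leq\tan\beta\,\re\xi .
\]
In particular $c$ is well defined, and
\begin{equation}\label{eq:c}
c\geq\cos\beta,\qquad \frac{c}{|\xi|}\geq\alpha,\qquad g\leq\gamma .
\end{equation}

The next inequality does not involve $\Pi$, except through the positive number
$\mu$.

\begin{Lemma}\label{lem:core}
Suppose that $\lambda e=\hat R(Ue+\sigma)$, where $\lambda\in\C$, $e\in\C^k$ is a
unit vector, and $\sigma\in\C^n$ satisfies $U^\T\sigma=0$. Then, for some
$\mu\geq\min\{1,\phi\}$,
\begin{equation}\label{eq:core}
\frac{|\xi|}{\mu}\re\lambda\leq-c+\frac{g}{2\sqrt\phi}
+\Bigl(\frac g\mu+\frac{|\phi-1|}{2\sqrt\phi}\Bigr)\|\sigma\|.
\end{equation}
\end{Lemma}
\begin{proof}
Set
\[
s=\|\Pi Ue\|^2=e^*U^\T\Pi Ue\in[0,1],\qquad h=(I-UU^\T)\Pi Ue,\qquad
\mu=1-s+\phi s .
\]
Clearly $\mu\geq\min\{1,\phi\}$. The Cauchy--Schwarz inequality gives
$\|U^\T\Pi Ue\|\geq s$, so $\|h\|^2=s-\|U^\T\Pi Ue\|^2\leq s(1-s)$. By the
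inequality of arithmetic and geometric means,
\begin{equation}\label{eq:h}
2\sqrt\phi\,\|h\|\leq2\sqrt{\phi s(1-s)}\leq\mu .
\end{equation}

Multiply the equation $\lambda e=\hat R(Ue+\sigma)$ on the left by
$e^*\hat A^{-1}$ and use \eqref{eq:Rhat}. Because $\Gamma U=0$, we have
$\Gamma(I-\Pi)Ue=-\Gamma h$. Because $U^\T\sigma=0$, we have
$e^*U^\T\Pi\sigma=h^*\sigma$. The result is
\[
-\lambda\xi=\mu+\eta,\qquad
\eta=-e^*\Gamma h+e^*\Gamma(I-\Pi)\sigma+(\phi-1)h^*\sigma .
\]
Since $\re(1/\xi)=c/|\xi|$, it follows that
\[
|\xi|\re\lambda\leq-\mu c+|\eta|
\leq-\mu c+g\|h\|+\bigl(g+|\phi-1|\,\|h\|\bigr)\|\sigma\|.
\]
Dividing by $\mu$ and applying \eqref{eq:h} gives \eqref{eq:core}.
\end{proof}

\begin{Lemma}\label{lem:tau}
Let $\tau\geq0$ be such that $g\leq\tau c$ for every unit vector $e\in\C^k$. If
$\phi>\tau^2/4$, then each eigenvalue $\lambda$ of $M_\phi$ satisfies
\[
\re\lambda\leq-\alpha\min\{1,\phi\}\Bigl(1-\frac{\tau}{2\sqrt\phi}\Bigr)<0 .
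\]
\end{Lemma}
\begin{proof}
The matrices $M_\phi$ and $\hat M$ are similar. Apply Lemma~\ref{lem:core} to a
unit eigenvector of $\hat M$, with $\sigma=0$. This gives
\[
\re\lambda\leq-\mu\,\frac{c}{|\xi|}\Bigl(1-\frac{\tau}{2\sqrt\phi}\Bigr),
\]
and the claim follows from \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:c}, Lemma~\ref{lem:tau} applies with
$\tau=\gamma/\cos\beta=2\sqrt\psi$. This proves \eqref{eq:rate}, and so $M_\phi$
is Hurwitz.

For \eqref{eq:hinf}, fix $\omega\in\R$ and $\sigma\in\C^n$ with $U^\T\sigma=0$.
The vector $e=D^{1/2}T_\phi(\ii\omega)\sigma$ satisfies
$\|e\|=\|QT_\phi(\ii\omega)\sigma\|$ and $\ii\omega e=\hat R(Ue+\sigma)$. If $e=0$
there is nothing to prove. Otherwise, scale $\sigma$ so that $\|e\|=1$.
Lemma~\ref{lem:core} with $\lambda=\ii\omega$, together with \eqref{eq:c}, yields
\[
\cos\beta-\frac{\gamma}{2\sqrt\phi}
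\leq\Bigl(\frac{\gamma}{\min\{1,\phi\}}+\frac{|\phi-1|}{2\sqrt\phi}\Bigr)\|\sigma\|.
\]
The left side is positive because $\phi>\psi$. After multiplication by
$2\sqrt\phi$, this says that $\|e\|/\|\sigma\|$ is at most the right side of
\eqref{eq:hinf}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Assumption~\ref{ass} holds for every clustering. Fix a clustering and a unit vector
$e\in\C^k$, and let $z=Ux$. Then $\Gamma^\T e=(I-UU^\T)A_{22}^\T z$ and
$U^\T A_{22}^\T z=e$, so $g^2=\|A_{22}^\T z\|^2-1$. Also
$\re\xi=-\re(z^*A_{22}z)$ and $\re\xi\leq|\xi|\leq\|z\|$. Therefore
\[
\frac{g^2}{c^2}\leq\frac{(\|A_{22}^\T z\|^2-1)\|z\|^2}{(\re\xi)^2}
\leq\frac{\|A_{22}^\T z\|^2\|z\|^2}{(\re(z^*A_{22}z))^2}-1\leq\kappa^2-1 .
\]
Lemma~\ref{lem:tau} with $\tau^2=\kappa^2-1$ gives the first claim.

If $A_{22}$ is symmetric, then $P=-A_{22}$ is positive definite with condition
number $\kappa$. The Kantorovich inequality \cite[Section~7.4]{horn} states that
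\[
(v^*Pv)(v^*P^{-1}v)\leq\frac{(\kappa+1)^2}{4\kappa}\|v\|^4
\qquad\text{for all } v\in\C^n .
\]
With $v=P^{1/2}z$, it shows that
$g^2/c^2\leq(\kappa+1)^2/(4\kappa)-1=(\kappa-1)^2/(4\kappa)$. Lemma~\ref{lem:tau}
now gives the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use the following fact. A subspace of $\R^n$ that contains a positive vector $q$
is the row space of a positive matrix of full row rank. To see this, extend $q$ to
a basis $q,q_2,\dots,q_l$, and take the rows $q$ and $q+\varepsilon q_i$,
$2\leq i\leq l$, with $\varepsilon>0$ small.

\begin{proof}[Proof of (i)]
Here $\gamma>0$. Choose real unit singular vectors $e$ and $b$ with
$\Gamma b=\gamma e$ and $\Gamma^\T e=\gamma b$. The second equation gives
$U^\T b=0$. Since $\gamma^2\geq4\phi>0$, there is $t>0$ with
$1-\gamma t+\phi t^2=0$. Put
\[
p=t^2Ue+tb,\qquad r=Ue-tb .
\]
Then $p^\T r=0$ and $p+r=(1+t^2)Ue$. Moreover,
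\begin{equation}\label{eq:null}
U^\T A_{22}r+\phi\hat AU^\T p=(1-\gamma t+\phi t^2)\hat Ae=0 .
\end{equation}
Suppose that the row space of $A_{12}$ contains $p$ and is orthogonal to $r$. By
\eqref{eq:Rhat}, the left side of \eqref{eq:null} then equals
$\hat R(p+r)=(1+t^2)\hat Me$, so $M_\phi$ is singular. It remains to find a
nonnegative $A_{12}$ of this kind.

We claim that $r$ has entries of both signs. If not, we may replace $(e,b)$ by
$(-e,-b)$ if necessary and assume that the nonzero vector $r$ is nonnegative. The
operator $UU^\T$ replaces each entry by the mean over its cluster. Hence
\[
v=r+\phi t^2UU^\T r
\]
is nonnegative, and its support $J$ is a nonempty union of clusters. Since
$U^\T p=t^2U^\T r$, equation \eqref{eq:null} reads $U^\T A_{22}v=0$. As $\one_J$
lies in the range of $U$, we get $\one_J^\T A_{22}v=0$. Lemma~\ref{lem:sign} then
gives $\one_J^\T A_{22}\one_J=0$, which contradicts Assumption~\ref{ass}. This
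proves the claim.

Consequently there is a positive vector $q$ orthogonal to $r$. For small
$\varepsilon>0$, the matrix with rows $q^\T$ and $(q+\varepsilon p)^\T$ is the
required configuration with $m=2$. Alternatively, take a positive matrix of full
row rank whose row space is the whole hyperplane orthogonal to $r$. Then $m=n-1$
and (a) holds. The kernel of this matrix is spanned by $r$, which is not in the
range of $Q$ because $(I-UU^\T)r=-tb\neq0$. So (c) holds as well.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{The network.}
Choose $k\geq3$ with $\pi/2-\pi/k>\beta$, let $Z$ be the cyclic permutation matrix
of order $k$, and put $G=Z-(1+\delta)I$ with $\delta>0$. The matrix $G$ is normal,
so the sector angle of $-G$ is
\[
\max_{0\leq l<k}\bigl|\arg\bigl(1+\delta-\exp(2\pi\ii l/k)\bigr)\bigr|.
\]
This is continuous in $\delta$. It tends to $\pi/2-\pi/k$ as $\delta\to0$ and to
$0$ as $\delta\to\infty$. Fix $\delta$ so that it equals $\beta$. Then
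$Ge=-\rho\exp(\ii\beta)e$ for some $\rho>0$ and some unit vector $e\in\C^k$. The
vectors $e$, $\bar e$ and $\one_k$ belong to distinct eigenvalues of $G$, so they
are mutually orthogonal.

Choose an integer $N>1+\gamma^2$, and consider the orthonormal vectors
\[
a=\frac{\one_N}{\sqrt N},\qquad b=\frac{(N-1,-1,\dots,-1)^\T}{\sqrt{N(N-1)}} .
\]
The vector $d=\sqrt N(a+\gamma b)$ is positive, since its smallest entry is
$1-\gamma/\sqrt{N-1}$. Let $n=kN$ and define
\[
A_{22}=G\otimes\diag(d)-I_k\otimes(I_N-aa^\T),\qquad Q=I_k\otimes\one_N .
\]
The matrix $A_{22}$ is Metzler and its graph is strongly connected. Its row sums
and its column sums are both given by $-\delta\,\one_k\otimes d$. Hence (b) holds.
We have $U=I_k\otimes a$ and $U^\T A_{22}=G\otimes(a+\gamma b)^\T$, so
\[
\hat A=G,\qquad \Gamma=\gamma\,I_k\otimes b^\T .
\]
Thus \eqref{eq:params} returns the prescribed $\gamma$ and $\beta$.

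\emph{The sensors.}
Given $\phi>0$, put
\[
p=e\otimes\bigl(a+\sqrt\phi\exp(-\ii\beta)\,b\bigr).
\]
The vectors $p$, $\bar p$ and $\one_n$ are mutually orthogonal, and
$\|p\|^2=1+\phi$. Let $A_{12}$ be a positive $3\times n$ matrix whose row space is
spanned by $\re p$, $\im p$ and $\one_n$. The vector $Ue=e\otimes a$ is orthogonal
to $\bar p$ and to $\one_n$, and $p^*Ue=1$. Hence $\Pi Ue=p/(1+\phi)$. By
\eqref{eq:Rhat},
\[
\hat Me=G\Bigl[e-\frac{\Gamma p}{1+\phi}+\frac{\phi-1}{1+\phi}U^\T p\Bigr]
=\frac{2\phi-\gamma\sqrt\phi\exp(-\ii\beta)}{1+\phi}\,Ge .
\]
So $e$ is an eigenvector of $\hat M$, and the real part of its eigenvalue is
\[
\frac{\rho\sqrt\phi}{1+\phi}\bigl(\gamma-2\sqrt\phi\cos\beta\bigr).
\]
This is nonnegative when $\phi\leq\gamma^2/(4\cos^2\beta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gramian}}\label{app:gramian}

Write $R_j$, $M_j$ and $W_j$ for $R_{L_j}$, $M_{L_j}$ and $W_{L_j}$. Recall that
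$R_L(I-\Pi)=F_2(I-\Pi)$ for every $L$.

\begin{proof}[Proof of (i)]
Since $R_0Q=M_0$ is invertible, $R_0$ has full row rank, and so $W_0>0$. Let $L$
be given by \eqref{eq:L} with $V=-\phi W_0D$. Then $VQ^+=-\phi W_0Q^\T$, and
\eqref{eq:R} gives $M_L=M_0-(R_0+\phi W_0Q^\T)\Pi Q$. Using \eqref{eq:gramian} for
$L_0$, we obtain
\[
\begin{split}
-(M_LW_0+W_0M_L^\T)={}&R_0(I-\Pi)R_0^\T+(R_0+W_0Q^\T)\Pi(R_0+W_0Q^\T)^\T\\
&+(2\phi-1)W_0Q^\T\Pi QW_0 .
\end{split}
\]
For $\phi>1/2$, all three terms on the right are positive semidefinite. A vector
$v$ in their common kernel satisfies $(I-\Pi)R_0^\T v=0$,
$\Pi(R_0^\T+QW_0)v=0$ and $\Pi QW_0v=0$. Thus $R_0^\T v=0$, and $v=0$. The right
side is therefore positive definite, and $M_L$ is Hurwitz by Lyapunov's theorem.
\end{proof}

\begin{proof}[Proof of (ii)]
By (i) and induction, every $L_j$ is stabilizing. For symmetric $W$, define
\[
\mathcal R(W)=(F_2+WQ^\T)(I-\Pi)(F_2+WQ^\T)^\T-WDW .
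\]
Expanding $(R_L+WQ^\T)(R_L+WQ^\T)^\T$ shows that, for every $L$,
\begin{equation}\label{eq:square}
M_LW+WM_L^\T+R_LR_L^\T=\mathcal R(W)+(R_L+WQ^\T)\Pi(R_L+WQ^\T)^\T .
\end{equation}
For $(L,W)=(L_j,W_j)$ the left side vanishes, so $\mathcal R(W_j)\leq0$. For
$(L,W)=(L_{j+1},W_j)$ the last term vanishes, because
$R_{j+1}\Pi=-W_jQ^\T\Pi$. Subtracting \eqref{eq:gramian} for $L_{j+1}$ gives
\begin{equation}\label{eq:step}
M_{j+1}(W_j-W_{j+1})+(W_j-W_{j+1})M_{j+1}^\T=\mathcal R(W_j)\leq0 .
\end{equation}
As $M_{j+1}$ is Hurwitz, $W_j\geq W_{j+1}>0$. The gramians thus decrease to a limit
$W_\infty\geq0$. The matrices $M_{j+1}$ depend affinely on $W_j$, so they are
bounded. Letting $j\to\infty$ in \eqref{eq:step} gives $\mathcal R(W_\infty)=0$.

Now let $L$ be any stabilizing design matrix. By \eqref{eq:gramian} and
\eqref{eq:square} with $W=W_\infty$,
\[
M_L(W_L-W_\infty)+(W_L-W_\infty)M_L^\T\leq0 .
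\]
Hence $W_L\geq W_\infty$, and
$\|T_L\|_{\mathcal H_2}^2\geq\trace(W_\infty)
=\lim_{j\to\infty}\|T_{L_j}\|_{\mathcal H_2}^2$.
\end{proof}

\end{document}
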